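# On the Cost Complexity of Crowdsourcing with a Typical Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost complexity of [Fang *et al.*, 2018] measures quality by a geometric mean over the hired workers, so it describes a typical crowd. We ask whether, under this measure, the cost per task depends on the number of tasks. It does. In the homogeneous Dawid–Skene model with a known ability distribution, we determine the minimum cost of labeling $N$ tasks with error rate $\eta\to0$ when a worker completes at most $n$ tasks. The result has the exact leading constant and ranges over all non-adaptive allocations and all aggregation functions. The cost per task grows with $N/n$ until $N/n$ reaches an explicit power of $1/\eta$, and then stays constant. Disjoint teams of workers are optimal, whereas random regular allocation can be more expensive by an arbitrarily large factor.

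## 1 Introduction

Crowdsourcing obtains reliable labels by paying for redundant answers. A requester hires a crowd once and keeps the resulting labels. The mean error over all possible crowds can misrepresent this situation, because it can be dominated by crowds that are almost never hired.

[Fang *et al.*, 2018] defines cost complexity through $\exp(\mathbb E_{\mathcal W}\ln\eta_U)$, where $\eta_U$ bounds the error rate of a worker set $U$ drawn from a distribution $\mathcal W$. It derives a sufficient cost for one set of workers who all answer the same tasks, and gives no lower bound. When there are more tasks than a worker can complete, many such sets are needed, and some will be unusually weak. The effect of this on the cost appears not to have been studied.

The closest results fall into two lines. The first fixes the abilities. [Gao *et al.*, 2016] finds the exact error exponents of majority voting (MV) and of the optimal rule with known abilities, and attains the latter when workers complete sufficiently many tasks. [Chen and Wang, 2019] finds the exponents of a single binary test by unlabeled sensors whose types occur in known proportions. The second line averages the error over random abilities. [Karger *et al.*, 2014] proves that random regular allocation is minimax optimal up to a constant factor. [Ok *et al.*, 2018] proves that belief propagation is optimal on such allocations, given enough answers per task. Neither line determines the cost for a typical crowd.

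The contributions are as follows:

- We determine the cost complexity up to a factor $1+o(1)$, for bounded and growing workloads alike (Theorem 1). The two binary one-coin exponents of [Gao *et al.*, 2016] are boundary values of the formula.
- We show that the cost per task increases with the size of the job, and locate the exact point where the increase stops (Corollary 1).
- We show that random regular allocation can lose an unbounded factor (Corollary 2). We also show that two tasks per worker suffice to beat MV on every heterogeneous crowd (Corollary 3).

Several tools come from earlier work. The expected logarithm of an error probability is studied for random codes in [Barg and Forney, 2002; Merhav, 2018], and fractional moment bounds go back to [Gallager, 1965]. The transition we find has the mechanism of the random energy model [Derrida, 1981]. Revealing the truths of other tasks to obtain a lower bound is used in [Ok *et al.*, 2018]. Lemma 2 is an analogue, for random abilities, of the converse bounds in [Chen and Wang, 2019].

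## 2 Overview of the Crowdsourcing Model

### 2.1 Task Allocation

There are $N$ tasks. Their truths $y_j$ are independent and uniform on $\mathcal A=\{0,\dots,K-1\}$, where $K\ge2$. An *allocation* is a simple bipartite graph between workers and tasks in which each worker has at most $n\le N$ tasks. It is chosen in advance, and its *cost* is its number of edges.

The unobserved abilities $U=(w_i)$ are drawn independently from a known distribution $\mathcal W$. A worker of ability $w$ gives the truth with probability $w$, and each wrong answer with probability
$$v=\frac{1-w}{K-1}.$$
Answers are independent given the truths and abilities. This is the homogeneous case of the model of [Dawid and Skene, 1979].

Throughout, $\mathcal W$ is supported on $[\gamma,1-\gamma]$ for some $\gamma>0$, and $\mathbb E_{\mathcal W}w>1/K$. We call $\mathcal W$ *non-adversarial* if $w\ge1/K$ almost surely, and *heterogeneous* if it is not a point mass.

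### 2.2 Result Inference

A *scheme* consists of an allocation and an aggregation function $h$, possibly randomized, that maps the answers to $\mathcal A^N$. Its error rate on the crowd $U$ is
$$L_U=\frac1N\sum_{j=1}^N e_j(U),\qquad e_j(U)=\mathbb P\{h_j\ne y_j\mid U\}.$$
This includes any error caused by having to learn the abilities.

Our lower bounds allow every $h$. Our upper bounds use a score defined by a vector $f=(f(0),\dots,f(r-1))$. If each worker has $r$ tasks, and worker $i$ agrees with a labeling $y'$ on $A_i(y')$ of them, set
$$\mathrm{Score}(y')=\sum_i\phi(A_i(y')),\qquad \phi(k)=\sum_{l<k}f(l).\tag{1}$$
Thus an answer has weight $f(k)$ when $k$ of the worker's other answers agree with the labeling. The corresponding Chernoff factors are
$$g(w,z)=we^{-z}+v(e^z+K-2),\qquad b_f(w)=\mathbb E\,g(w,f(S)),$$
where $S\sim\mathrm{Bin}(r-1,w)$. If $w$ were known, the best weight would be $\frac12\ln(w/v)$, giving
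$$\beta(w)=\min_z g(w,z)=2\sqrt{wv}+(K-2)v.$$
The function $\beta$ is concave and attains its maximum, 1, only at $w=1/K$.

## 3 The Cost Complexity with a Typical Crowd

The first definition applies the geometric mean of [Fang *et al.*, 2018] to the actual error rate. The second uses a fixed confidence level.

**Definition 1.** $\mathcal O^{\mathcal W}(\eta,n,N)$ is the least cost of a scheme with $\exp(\mathbb E_{\mathcal W}\ln L_U)\le\eta$.

**Definition 2.** For $\delta\in(0,1)$, $\mathcal O^{\mathcal W}_\delta(\eta,n,N)$ is the least cost of a scheme with $\mathbb P_{\mathcal W}\{L_U\le\eta\}\ge1-\delta$.

We write $\ell=\ln(1/\eta)$.

## 4 Main Results

For $0<t\le1$, define
$$\Lambda_n(t)=-\ln\min_{f\in\mathbb R^n}\mathbb E_{\mathcal W}\,b_f(w)^t,\qquad \Lambda_\infty(t)=-\ln\mathbb E_{\mathcal W}\,\beta(w)^t.$$
For $s\ge0$ and $1\le n\le\infty$, define
$$\mu_n(s)=\inf_{0<t\le1}\frac{t+(1-t)s}{\Lambda_n(t)}.\tag{2}$$

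**Theorem 1.** *Fix $K$, $\mathcal W$ and $\delta$. Let $\eta\to0$, with $n\le N$ depending arbitrarily on $\eta$. Assume that $\mathcal W$ is non-adversarial or that $N\to\infty$. Then both $\mathcal O^{\mathcal W}(\eta,n,N)$ and $\mathcal O^{\mathcal W}_\delta(\eta,n,N)$ equal*
$$(1+o(1))\;N\ln\frac1\eta\;\cdot\;\mu_n\!\left(\frac{\ln(N/n)}{\ln(1/\eta)}\right).$$

**Remarks.** The workload enters twice. Through $\Lambda_n$, it limits what can be learned about a worker. Through $N/n$, it determines how many independent teams are needed, and hence how weak the worst teams are. Each value $\Lambda_n(t)$ is given by a convex program in $n$ variables.

We first establish the properties of (2). Theorems 2 and 3 then give the upper and lower bounds.

Fix a finite $\nu$. For $f\in\mathbb R^\nu$, put
$$F(t,f)=t^{-1}\ln\mathbb E_{\mathcal W}b_f^t\quad(0<t\le1),\qquad F(0,f)=\mathbb E_{\mathcal W}\ln b_f.$$
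The function $b_f(w)$ is a nonnegative constant plus a positive combination of all the terms $e^{\pm f(k)}$. Hence $\ln b_f(w)$ is strictly convex in $f$, and so is $F(t,f)$ by Hölder's inequality. Moreover, $F$ is jointly continuous, $F(t,0)=0$, and $F(t,f)\ge\|f\|_\infty-O(1)$ uniformly in $t$. So $F(t,\cdot)$ has a unique minimizer $f_t$, which is continuous in $t\in[0,1]$.

Write $b_t=b_{f_t}$, and let $b_t=\beta$ when $\nu=\infty$. Define a distribution $V_t$ and two continuous functions of $t$ by
$$dV_t\propto b_t^t\,d\mathcal W,\qquad D_t=\mathrm{KL}(V_t\|\mathcal W),\qquad I_t=-\mathbb E_{V_t}\ln b_t.$$
Then $V_0=\mathcal W$, and direct substitution gives
$$\Lambda_\nu(t)=D_t+tI_t.\tag{3}$$
For finite $\nu$, stationarity of $f_t$ reads
$$\mathbb E_{V_t}\!\left[\frac{w^k(1-w)^{\nu-1-k}}{b_t(w)}\Big(we^{-f_t(k)}-ve^{f_t(k)}\Big)\right]=0,\qquad 0\le k<\nu.\tag{4}$$
These are also the stationarity equations of the convex function $f\mapsto\mathbb E_{V_t}\ln b_f$, so $f_t$ minimizes that function too. Comparison with $f=0$ gives $I_t\ge0$. For $\nu=\infty$, this follows from $\beta\le1$.

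**Lemma 1.** *Let $1\le\nu\le\infty$.*

*(a) There are constants $c_0,c_1,c_2>0$, depending only on $K$ and $\mathcal W$, such that $c_0t\le\Lambda_\nu(t)\le\Lambda_\infty(t)\le c_1t$ and $\Lambda_\infty(t)\le(1+c_2/\nu)\Lambda_\nu(t)$.*

*(b) The function $\mu_\nu$ is positive, continuous, concave and nondecreasing. It equals $1/\Lambda_\nu(1)$ exactly when $s\ge s_\nu$, where $s_\nu=D_1/\Lambda_\nu(1)\le1$.*

*(c) For each $s\ge0$ there is $\tau\in[0,1]$, with $\tau=0$ if $s=0$, such that*
$$\mu_\nu(s)D_\tau\le s,\qquad \mu_\nu(s)(D_\tau+I_\tau)\le1.$$

*Proof.* (a) A constant $f$ and Jensen's inequality give $\Lambda_\nu(t)\ge-t\ln\beta(\mathbb Ew)$. The next two inequalities hold because $b_f\ge\beta$ and $\beta$ is bounded away from zero on $[\gamma,1-\gamma]$.

For the last inequality, take $e^{2f(k)}=(K-1)(k+1)/(\nu-k)$ and $J\sim\mathrm{Bin}(\nu,w)$. Then
$$b_f(w)-(K-2)v=\frac{\mathbb E\big[\sqrt{J(\nu-J+1)}+\sqrt{(J+1)(\nu-J)}\big]}{\nu\sqrt{K-1}}\le\sqrt{\frac{4w(1-w)+2/\nu}{K-1}},$$
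by Cauchy–Schwarz and $\mathbb EJ(\nu-J)=\nu(\nu-1)w(1-w)$. Hence $b_f\le\beta\exp\big(1/(4\nu\gamma(1-\gamma))\big)$. So $\Lambda_\infty(t)-\Lambda_\nu(t)=O(t/\nu)$, and $t\le\Lambda_\nu(t)/c_0$ gives the claim.

(b) By (a), $\mu_\nu\ge1/c_1$. As an infimum of nondecreasing affine functions, $\mu_\nu$ is concave, nondecreasing and upper semicontinuous. It is therefore continuous on $[0,\infty)$. Equation (3) gives $s_\nu\le1$.

Change measure to $V_1$, apply Jensen's inequality, and use the minimizing property of $f_1$. This gives
$$\Lambda_\nu(t)\le D_1+tI_1=\Lambda_\nu(1)\big(t+(1-t)s_\nu\big).$$
So $t=1$ is optimal in (2) when $s\ge s_\nu$. On the other hand,
$$\Lambda_\nu(t)\ge-\ln\mathbb E_{\mathcal W}b_1^t=D_1+tI_1-O((1-t)^2).$$
Thus a value of $t$ slightly below 1 is strictly better when $s<s_\nu$.

(c) Put $a=\mu_\nu(s)$. By (2) and (3),
$$a(D_t+tI_t)\le t+(1-t)s\qquad(0<t\le1).$$
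If $s=0$, then $aI_t\le1$, and we let $t\to0$. If $s>0$ and $aD_1\le s$, take $\tau=1$. Otherwise continuity gives $\tau\in(0,1)$ with $aD_\tau=s$, and the displayed inequality becomes $aI_\tau\le1-s$. □

**Theorem 2.** *Fix $t\in(0,1]$, an integer $r\ge1$ and $\varepsilon\in(0,\Lambda_r(t))$. There are constants $q$ and $C$ with the following property. For all $r\le n\le N$ with $N\ge q$, and all integers $m\ge1$, some scheme of cost at most $(N+q)(m+C)$ satisfies*
$$\mathbb E_{\mathcal W}L_U^t\le C\,(N/n)^{1-t}\,e^{-m(\Lambda_r(t)-\varepsilon)}.\tag{5}$$
*If $\mathcal W$ is non-adversarial or $r=1$, this holds with $q=0$ and $\varepsilon=0$.*

*Proof.* Take $\nu=r$, $f=f_t$, $b=b_t$ and $\Lambda=\Lambda_r(t)$. We construct blocks of boundedly many tasks and then assign the blocks to teams. We repeatedly use $(\sum a_i)^t\le\sum a_i^t$ for $a_i\ge0$.

Within a block, each worker has exactly $r$ tasks. Suppose a labeling $y'$ differs from the truth $y$ on $k_i$ tasks of worker $i$. Markov's inequality gives
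$$\mathbb P\{\mathrm{Score}(y')\ge\mathrm{Score}(y)\mid U,y\}\le\prod_i b^{(k_i)}(w_i),\tag{6}$$
where $b^{(k_i)}(w_i)=\mathbb E[e^{\phi(A_i(y'))-\phi(A_i(y))}\mid w_i,y]$. By symmetry this factor depends only on $k_i$ and $w_i$. We have $b^{(0)}=1$ and $b^{(1)}=b$.

*Step 1: blocks for a non-adversarial crowd.* We claim that
$$\mathbb E_{\mathcal W}(b^{(k)})^t\le e^{-\Lambda}\qquad(1\le k\le r).\tag{7}$$
For $k=1$ this holds with equality for every $\mathcal W$, so this step also covers $r=1$.

Let $d\widetilde{\mathcal W}\propto b^{t-1}d\mathcal W$ and $p_k=\mathbb E_{\widetilde{\mathcal W}}[w^kv^{r-k}]$. Equation (4) says that
$$e^{2f(k)}=p_{k+1}/p_k.\tag{8}$$
Thus maximizing (1) is maximum likelihood under the tilted distribution $\widetilde{\mathcal W}$. Since $w\ge v$, the sequence $p_k$ is nondecreasing.

For one worker's answers $x\in\mathcal A^r$, let $\psi(x)=\sqrt{p_{A(x)}}$, where $A(x)$ counts the correct answers. Number the differing tasks first, and let $T_j$ swap the symbols $y_j$ and $y'_j$ in coordinate $j$. These swaps act on functions as commuting self-adjoint involutions. By (8),
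$$B_k:=\mathbb E_{\widetilde{\mathcal W}}b^{(k)}=\langle\psi,T_1\cdots T_k\psi\rangle.$$
Put $\chi=(1-T_k)\psi$. Since $(1-T_k)^2=2(1-T_k)$,
$$B_{k-1}-B_k=\tfrac12\langle\chi,T_1\cdots T_{k-1}\chi\rangle.$$
The function $\chi$ is nonnegative when $x_k=y_k$, nonpositive when $x_k=y'_k$, and zero otherwise. The other swaps leave $x_k$ unchanged, so every term of the inner product is nonnegative. Hence $B_k\le B_1$.

Concavity gives $(b^{(k)})^t\le b^t+tb^{t-1}(b^{(k)}-b)$. The last term has expectation $t(B_k-B_1)\mathbb E_{\mathcal W}b^{t-1}\le0$, which proves (7).

Partition the tasks into blocks of size $r$, except for one block whose size lies in $[r,2r)$. An ordinary block is answered in full by $m$ workers. In the exceptional block, arrange the tasks in a cycle and, for each starting position, give the next $r$ tasks to $\lceil m/r\rceil$ workers. Every task has between $m$ and $m+r$ workers.

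In each block, output a labeling of maximum score. Let $e(U)$ be the probability that this labeling contains an error, maximized over $y$. Every $y'\ne y$ has $k_i\ge1$ for at least $m$ workers. By (6), (7) and independence,
$$\mathbb E_{\mathcal W}e(U)^t\le K^{2r}e^{-m\Lambda}.$$

*Step 2: blocks for a general crowd.* Let $r\ge2$. At $z=0$, the function $\mathbb E_{\mathcal W}g(w,z)^{tk}$ has value 1 and derivative $-tk\,\mathbb E(w-v)$, which is negative for $k\ge1$. So there are $z,c>0$ with
$$\mathbb E_{\mathcal W}g(w,z)^{tk}\le e^{-ck}\qquad(0\le k\le r).$$
Fix an integer $H\ge\Lambda/c$, and let $C_0=\max_{0\le k\le r}\ln\mathbb E_{\mathcal W}(b^{(k)})^t\ge0$. Choose an integer $d$ so large that
$$(d-2H)\Lambda-2H^2C_0\ge d(\Lambda-\varepsilon).$$
A block consists of $q=r^d$ tasks, arranged as the grid $\{1,\dots,r\}^d$. Each axis-parallel line is given to $u=\lceil m/d\rceil$ workers, so each task has between $m$ and $m+d$ workers. Output a labeling of maximum score among those within Hamming distance $H$ of the MV labeling.

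If MV makes at least $H$ errors, then on some $H$ tasks a wrong label receives at least as many votes as the truth. Fix these tasks and labels, and let worker $i$ have $k_i$ of the tasks. Given $U$, the event has probability at most $\prod_i g(w_i,z)^{k_i}$. Since $\sum_i k_i\ge Hm$, this bound has $t$-th moment at most $e^{-cHm}\le e^{-m\Lambda}$.

Otherwise the truth is a candidate, and a wrong output $y'$ differs from it on between 1 and $2H$ tasks. Two grid points lie on at most one common line. So at least $d-2H$ lines contain exactly one differing task, and at most $2H^2$ lines contain more than one. The right side of (6) then has $t$-th moment at most
$$e^{-u[(d-2H)\Lambda-2H^2C_0]}\le e^{-m(\Lambda-\varepsilon)}.$$
There are boundedly many events of either kind. Hence $\mathbb E_{\mathcal W}e(U)^t\le C'e^{-m(\Lambda-\varepsilon)}$ for a constant $C'$.

Cover the tasks by disjoint blocks and at most one exceptional block, which may overlap the others.

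*Step 3: teams.* Reuse the workers of a block on up to $\lfloor n/r\rfloor\ge n/(2r)$ ordinary blocks, and call these workers a team. The exceptional block receives its own team. The workload and cost bounds hold, and there are at most $2N/n+2\le4N/n$ teams.

Let $\pi_a$ be the fraction of the final labels taken from team $a$, and let $e^{(a)}(U)$ be its block error probability. Then $L_U\le\sum_a\pi_ae^{(a)}(U)$. Concavity gives $\sum_a\pi_a^t\le(4N/n)^{1-t}$, and (5) follows. □

The lower bound must hold for almost all crowds, even if the aggregation function is designed to favor some of them. We begin with one task. Call a scheme *$\nu$-limited* if $n\le\nu$, or if $\nu=1$ and each $h_j$ uses only the answers to task $j$.

**Lemma 2.** *Fix $1\le\nu\le\infty$, $\tau\in[0,1]$ and $\varepsilon>0$. In a $\nu$-limited scheme, let task $j$ have at most $m$ workers. Draw their abilities independently from $V_\tau$, and fix all other abilities. Then*
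$$\mathbb P\{e_j(U)<e^{-m(I_\tau+\varepsilon)}\}\to0\qquad(m\to\infty),$$
*uniformly over the scheme, the task and the fixed abilities.*

*Proof.* First let $\nu$ be finite, and put $f=f_\tau$. Add fictitious workers and tasks, ignored by $h$, so that $j$ has exactly $m$ workers, each with $\nu-1$ other tasks. When $h_j$ uses only the answers to $j$, disregard the other tasks.

Let $x_i$ be worker $i$'s answer to $j$, and let $S_i$ count that worker's correct answers elsewhere. Given $(x_i,S_i)_{i\le m}$, the law of all remaining answers depends on neither $y_j$ nor $\mathbf w=(w_1,\dots,w_m)$. We may therefore regard $h_j$ as a randomized function of $(x_i,S_i)_{i\le m}$.

Let $P_k^{\mathbf w}$ be the law of these observations when $y_j=k$. Set
$$Z=\sum_i f(S_i)\big(\mathbf 1\{x_i=1\}-\mathbf 1\{x_i=0\}\big),\qquad \Pi=\prod_i b_\tau(w_i).$$
Define product probability measures by
$$dQ_0^{\mathbf w}=\Pi^{-1}e^{Z}dP_0^{\mathbf w},\qquad dQ_1^{\mathbf w}=\Pi^{-1}e^{-Z}dP_1^{\mathbf w}.$$
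They differ by exchanging the answers 0 and 1. By (4), the $V_\tau$-average of each one-worker factor gives equal mass to $(0,k)$ and $(1,k)$. The two measures therefore have the same average $Q$. Under $Q$, the variable $Z$ is a sum of independent, bounded, centered terms.

Put
$$\kappa(\mathbf w)=\sum_{k=0}^1Q_k^{\mathbf w}\{h_j\ne k,\ |Z|\le\varepsilon m/4\}.$$
Then $\mathbb E\kappa\ge Q\{|Z|\le\varepsilon m/4\}=1-o(1)$. As $\kappa\le2$, we get $\mathbb P\{\kappa\ge1/2\}\ge1/3-o(1)$. Undoing the change of measure gives
$$Ke_j\ge\kappa\,\Pi\,e^{-\varepsilon m/4}.\tag{9}$$
By the law of large numbers, $m^{-1}\ln\Pi\to-I_\tau$ in probability. So for large $m$, with probability at least $1/4$,
$$\ln e_j\ge-m(I_\tau+\varepsilon/2).$$

Changing one $w_i$ changes the probability of each observation by a factor between $\gamma^\nu$ and $\gamma^{-\nu}$. It therefore changes $\ln e_j$ by at most $\nu\ln(1/\gamma)$. A function of $m$ independent variables whose one-coordinate differences are at most $c$ has variance at most $mc^2/4$ [Boucheron *et al.*, 2013, Corollary 3.2]. Thus $\mathrm{Var}(\ln e_j)=O(m)$. Chebyshev's inequality now gives $\mathbb E\ln e_j\ge-m(I_\tau+\varepsilon/2)-O(\sqrt m)$, and a second application proves the lemma.

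For $\nu=\infty$, reveal the abilities: take $S_i=w_i$ and $f(w)=\frac12\ln(w/v)$. Then $Q_0^{\mathbf w}=Q_1^{\mathbf w}$ for every $\mathbf w$, and $Z$ is centered under this measure. So $\kappa\ge1-o(1)$ uniformly, and (9) with the law of large numbers suffices. □

**Theorem 3.** *Fix $1\le\nu\le\infty$, $s\ge0$ and $0<a<\mu_\nu(s)$. As $\eta\to0$, consider $\nu$-limited schemes of cost at most $aN\ell$. Assume one of the following:*

*(i) $\liminf\ln(N/n)/\ell\ge s$.*

*(ii) $\liminf(\ln N)/\ell\ge s$, $\liminf\ln(N/n)/\ell>0$, and the largest number of workers shared by two distinct tasks is $o(\ell)$.*

*Then $\mathbb P_{\mathcal W}\{L_U>\eta\}\to1$, and $\mathbb E_{\mathcal W}\ln L_U>\ln\eta$ for all small $\eta$.*

*Proof.* Choose $s'$ and $a'$ with $a<a'<\mu_\nu(s')$, where $s'<s$ if $s>0$ and $s'=0$ otherwise. Apply Lemma 1(c) at $s'$, and write $V,D,I$ for $V_\tau,D_\tau,I_\tau$. For a small fixed $\varepsilon>0$,
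$$a'(D+I+2\varepsilon)<1,\qquad\text{and}\qquad a'(D+\varepsilon)<s\ \text{ if }s>0.\tag{10}$$
Let $m=\lceil a'\ell\rceil$, and let $G$ be the set of tasks with at most $m$ workers. Then $|G|\ge\alpha N$, where $\alpha=1-a/a'$.

For $j\in G$, let $R_j$ be the product of $(dV/d\mathcal W)(w_i)$ over the workers of $j$. Put $R'_j=R_j\mathbf 1\{R_j\le e^{m(D+\varepsilon)}\}$, and define
$$\bar R=\frac1{|G|}\sum_{j\in G}R'_j,\qquad \Delta=\frac1{|G|}\sum_{j\in G}R_j\mathbf 1\{e_j<e^{-m(I+\varepsilon)}\}.$$
The fraction of tasks in $G$ with $e_j\ge e^{-m(I+\varepsilon)}$ is at least $(\bar R-\Delta)e^{-m(D+\varepsilon)}$. Therefore
$$L_U\ge\alpha(\bar R-\Delta)\,e^{-m(D+I+2\varepsilon)}.\tag{11}$$

Weighting by $R_j$ changes the law of the abilities on task $j$ to $V$. So Lemma 2 gives $\mathbb E\Delta\to0$. Under that law, $\ln R_j$ has mean at most $mD$ and variance $O(m)$, so $\mathbb E\bar R\to1$.

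If $s=0$, then $V=\mathcal W$ and $\bar R=1$. Suppose $s>0$. Each $R'_j$ is independent of all but at most $mn$ of the variables $R'_{j'}$, counting itself. Also $\mathbb ER'_jR'_{j'}\le e^{m(D+\varepsilon)}$. Under (i), (10) gives
$$\mathrm{Var}\,\bar R\le\frac{mn\,e^{m(D+\varepsilon)}}{\alpha N}\to0.$$
Under (ii), distinct tasks sharing $k$ workers satisfy $\mathbb ER_jR_{j'}=\big(\mathbb E_{\mathcal W}(dV/d\mathcal W)^2\big)^k=e^{o(\ell)}$. Hence
$$\mathrm{Var}\,\bar R\le\frac{e^{m(D+\varepsilon)}+mn\,e^{o(\ell)}}{\alpha N}\to0.$$
In every case $\bar R-\Delta\to1$ in probability. By (10) and (11), there is $\theta\in(0,1)$ with $\mathbb P\{L_U\ge\eta^{1-\theta}\}\to1$.

Finally, fix $U$ and $j\in G$. Under either $y_j=0$ or $y_j=1$, all answers to $j$ equal 0 with probability at least $(\gamma/K)^m$. The other answers are independent of task $j$, so $e_j\ge K^{-1}(\gamma/K)^m$. Thus $\ln L_U\ge-O(\ell)$ always, and $\mathbb E\ln L_U\ge-(1-\theta)\ell-o(\ell)$. □

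*Proof of Theorem 1.* Put $\sigma=\ln(N/n)/\ell$. It suffices to treat subsequences along which $\min(\sigma,1)\to s$ and either $n=\nu$ is constant or $n\to\nu=\infty$. By Lemma 1(a) and (b), $\mu_n(\sigma)\to\mu_\nu(s)>0$. Theorem 3(i) gives the lower bound for both definitions.

For the upper bound, fix a finite $r\le\nu$ and $t\in(0,1]$, taking $t=1$ if $s=1$. Fix a small $\varepsilon$, and apply Theorem 2 with
$$m=\left\lceil\frac{t\ell+(1-t)\ln(N/n)+\ln(C/\delta)}{\Lambda_r(t)-\varepsilon}\right\rceil.$$
Then $\mathbb EL_U^t\le\delta\eta^t$. Jensen's inequality verifies Definition 1, and Markov's inequality verifies Definition 2.

Since $q=0$ or $N\to\infty$, the cost divided by $N\ell$ has upper limit at most $(t+(1-t)s)/(\Lambda_r(t)-\varepsilon)$. Let $\varepsilon\to0$. Take $r=\nu$ if $\nu$ is finite, and otherwise let $r\to\infty$. Optimizing $t$ gives $\mu_\nu(s)$; when $s=1$, the choice $t=1$ is already optimal by Lemma 1(b). □

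**Corollary 1.** *Let $\mathcal W$ be non-adversarial and heterogeneous, and let $1\le\nu\le\infty$. Then $s_\nu>0$, and $\mu_\nu$ is strictly increasing on $[0,s_\nu]$ and constant afterwards. Thus the leading cost per task increases until $N/n=\eta^{-s_\nu}$.*

*Proof.* By Lemma 1(b) and concavity, it suffices to show $D_1>0$, that is, that $b_1$ is not almost surely constant. For $\nu=\infty$, this holds because $\beta$ is strictly decreasing on $[1/K,1]$.

For finite $\nu$, draw $w\sim\mathcal W$ and then $S\sim\mathrm{Bin}(\nu-1,w)$. Put $\hat w=\mathbb E[w\mid S]>1/K$. Since $g$ is affine in $w$, the value $f_1(S)$ minimizes $g(\hat w,\cdot)$. Hence $f_1(S)>0$, and $g(w,f_1(S))$ is strictly decreasing in $w$ given $S$. The law of total covariance gives
$$\mathrm{Cov}(w,b_1(w))=\mathbb E\,\mathrm{Cov}\big(w,g(w,f_1(S))\mid S\big)+\mathrm{Cov}(\hat w,\beta(\hat w)).$$
The first term is negative and the second is nonpositive. So $b_1$ is not constant. □

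The final constant $1/\Lambda_n(1)$ is the one that the usual criterion $\mathbb EL_U\le\eta$ gives for jobs of every size. To see this, use $t=1$ in Theorem 2, and take expectations in (11) with $\tau=1$. The dependence on job size is therefore invisible under the arithmetic mean.

## 5 Case Studies

### 5.1 Theoretical Analysis

We first consider the random regular allocation of [Karger *et al.*, 2014]. It is drawn from the configuration model, and we merge repeated edges.

**Corollary 2.** *Fix $s\in(0,1)$, and let $n=\lceil1/\eta\rceil$ and $N=n\lceil\eta^{-s}\rceil$. The optimal cost is $(\mu_\infty(s)+o(1))N\ell$. For fixed $a<\mu_\infty(1)$, draw a random regular allocation with task degree at most $a\ell$ and worker degree at most $n$. With probability tending to one, no aggregation function on it meets the requirement of either definition. The ratio $\mu_\infty(1)/\mu_\infty(s)$ is unbounded over $s$ and non-adversarial $\mathcal W$, even for $K=2$.*

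*Proof.* The optimal cost follows from Theorem 1 and Lemma 1.

Let $m\le a\ell$ be the task degree, and expose the workers of one task. Each half-edge of a second task reaches one of them with conditional probability at most $mn/(Nm-2m)$. So the two tasks share at least $k$ workers with probability at most $(mn/(N-2))^k$. For a large constant $k$ this is $o(N^{-2})$. All overlaps are therefore bounded with probability tending to one, and Theorem 3(ii) applies with $\nu=\infty$ and with 1 in place of $s$.

For the ratio, let $\mathcal W$ be uniform on $\{1/2,1-\gamma\}$. Then
$$\Lambda_\infty(t)=\ln2-\ln\Big(1+\big(2\sqrt{\gamma(1-\gamma)}\big)^t\Big).$$
Thus $\mu_\infty(1)\ge1/\ln2$. Letting $\gamma\to0$ and then $t\to0$ in (2) gives $\limsup_{\gamma\to0}\mu_\infty(s)\le s/\ln2$. The lower limit of the ratio is at least $1/s$. □

Random allocation exposes the job to about $N$ nearly independent sets of workers, while teams expose it to only about $N/n$. The corollary is consistent with [Karger *et al.*, 2014], where the error is averaged over abilities.

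We next consider MV. The break-even workload between MV and learned weights given in [Fang *et al.*, 2018] diverges as the error rates tend to zero. For the optimal aggregation function, it is two.

**Corollary 3.** *If the aggregation function must be MV, the least cost under either definition is $(1+o(1))N\ell\,\mu_1(\ln(N/n)/\ell)$. If $\mathcal W$ is heterogeneous, then $\mu_n(s)<\mu_1(s)$ for all $2\le n\le\infty$ and $s\ge0$.*

*Proof.* MV is 1-limited, so Theorem 3 gives the lower bound. For $r=1$, the convex function $F(t,\cdot)$ has derivative $-\mathbb E(w-v)<0$ at zero. Hence $f_t>0$, and the rule in Theorem 2 is MV. The upper bound follows as in Theorem 1.

For finite $n\ge2$, equation (8) holds for all $t\in[0,1]$, since it only restates (4). As $w/v$ is not constant, Cauchy–Schwarz gives $p_1^2<p_0p_2$. So the unique minimizer $f_t$ is not a constant vector. Constant vectors give exactly the problem with $n=1$.

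Thus $-\min_fF(t,f)$ is strictly larger for workload $n$ than for workload 1, at every $t\in[0,1]$. By continuity and compactness, $\Lambda_n\ge(1+c)\Lambda_1$ for some $c>0$, which proves the claim. The case $n=\infty$ follows from $\Lambda_\infty\ge\Lambda_2$. □

For $K=2$, the two extreme workloads at $s=0$ give
$$\frac1{\mu_1(0)}=-\min_z\mathbb E_{\mathcal W}\ln\big(we^{-z}+(1-w)e^z\big),\qquad \frac1{\mu_\infty(0)}=-\mathbb E_{\mathcal W}\ln\big(2\sqrt{w(1-w)}\big).$$
These are the MV exponent and the known-ability exponent of [Gao *et al.*, 2016], with $\mathcal W$ in place of the empirical distribution of abilities.

### 5.2 Numerical Illustration

Let $K=2$, and let $\mathcal W$ be uniform on $\{0.5,0.99\}$. The table gives the rounded leading constant, in answers per task per unit of $\ln(1/\eta)$.

| Workload | Few teams, $\mu_n(0)$ | Many teams, $\mu_n(1)$ |
|---|---|---|
| $n=1$ | 3.91 | 7.28 |
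| $n=2$ | 2.55 | 5.05 |
| $n\to\infty$ | 1.24 | 1.95 |

For this crowd, a second task per worker saves about a third of the cost. At $n=2$, a large job costs about twice as much per task as a small one.

## 6 Conclusion

For a typical crowd, the cost complexity is given by the variational formula (2). The formula accounts both for learning abilities from a limited workload and for the weak teams that a large job must contain. It implies that the cost per task grows with the job, and that keeping workers in teams can save an arbitrarily large factor over random allocation. The results assume homogeneous confusion matrices, a known ability distribution and non-adaptive allocation. When $N$ is bounded and some workers are worse than guessing, the lower bound still holds, but we do not claim that it is attained.
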